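\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
An Elementary Proof of Observer Convergence for a Class of Infinite-Dimensional Vibrating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The observer of Zuyev and Kalosha is considered for a countable family of undamped oscillators with finitely many bounded outputs and arbitrary positive gains.
A short proof is given that the error dynamics is asymptotically stable if the frequencies are positive and pairwise distinct and every mode enters at least one output.
This contains their convergence theorem and dispenses with two of its four assumptions.
The proof consists of three substitutions of coordinate vectors into one identity for the limit of the inner product of two solutions.
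No compactness, invariance principle, or resolvent is used.
The case of repeated frequencies and a flexible beam model are also discussed.
\end{abstract}

\section{INTRODUCTION}

A flexible structure has infinitely many modes but carries only a few sensors, so its state has to be reconstructed from incomplete measurements.
In the approach of D.~Luenberger~\cite{L1964}, this is done by a copy of the plant corrected by the output mismatch.
For a conservative plant, it is easy to choose the correction so that the energy of the error does not increase. The difficulty is to show that this energy tends to zero.

In~\cite{ZK2022}, A.~Zuyev and J.~Kalosha construct such an observer for oscillators with frequencies $\omega_j$ and a bounded finite-dimensional output operator $C$ with coefficients $c_{sj}$.
Their main result~\cite[Theorem~1]{ZK2022} asserts the asymptotic stability of the error dynamics under four hypotheses:
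\begin{itemize}
\item[(H1)] $0<\omega_1<\omega_2<\dots$;
\item[(H2)] $\sum_j\omega_j^{-2}<\infty$;
\item[(H3)] no nonzero subspace of ${\rm Ker}\,C$ is invariant under the free motion for $t\ge0$;
\item[(H4)] for every $j$, some $c_{sj}$ is nonzero.
\end{itemize}
In that proof, the resolvent of the error generator is computed and its Hilbert--Schmidt norm is estimated. The trajectories are then precompact by~\cite{DS1973}, and LaSalle's invariance principle applies.
A polynomial rate is obtained in~\cite{ZK2024} by means of a Riesz basis, for smooth data and a scalar output, under a gap condition and a lower bound on the coefficients.

The error equation is a conservative system with collocated damping, so classical theory offers other proofs.
Weak stability of such systems is studied by M.~Slemrod~\cite{S1974} and C.D.~Benchimol~\cite{B1978}, and it becomes strong stability when the resolvent is compact.
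Compactness can be replaced by countability of the spectrum on the imaginary axis through the Arendt--Batty--Lyubich--V\~u theorem~\cite{AB1988},~\cite{LV1988}; see~\cite{BV1990}.
In discrete time, S.~Treil and C.~Liaw~\cite[Corollary~1.3]{TL2020} treat contractions that are trace class perturbations of a unitary operator with singular spectrum. They deduce strong stability of the completely non-unitary part from the boundary values of the characteristic function.
In view of these works, the contribution claimed here is the proof, rather than the weaker hypotheses.

The shortest earlier argument known to us is the standard compactness proof.
One bounds a smooth trajectory in the graph norm and extracts a limit point by a compact embedding. One then shows that the motion from this point has constant energy, identifies it with a free motion in ${\rm Ker}\,C$, and invokes (H3).
In the present work, these steps are replaced by three substitutions into a single bilinear identity.
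The only result quoted in the proof is the well-posedness of a boundedly perturbed linear equation.

Our bilinear form is the limit of the inner product of two solutions.
This object is classical. It is the asymptotic limit of a contraction in the theory of B.~Sz.-Nagy and C.~Foia\c{s}~\cite{NF1970} (see also~\cite{KD2020}), and the corresponding seminorm underlies~\cite{LV1988}.
The decisive step is a summation over the modes. It is modeled on the facts that a commutator of matrices has zero trace and that a commutator with a Hamiltonian has zero mean in its eigenstates (the virial theorem).
We are not aware of an earlier use of this step for the present problem.

The system and the observer are recalled in Sections~\ref{sec_system} and~\ref{sec_observer}.
The limit form is introduced in Section~\ref{sec_limit}, and the main result (Theorem~\ref{th_main}) is proved in Section~\ref{sec_stability}.
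The next two sections are complements: Section~\ref{sec_repeated} shows that (H3) alone is necessary and sufficient for arbitrary positive frequencies, and Section~\ref{sec_beam} concerns the beam model of~\cite{ZK2022}.

\section{MODAL CONTROL SYSTEM WITH OUTPUT}\label{sec_system}

As in~\cite{ZK2022}, let $H=\ell^2\times\ell^2$ be the real Hilbert space of pairs $z=(\xi,\eta)$, and consider the system
\begin{equation}\label{linsys}
\dot z=Az+Bu,\quad y=Cz,\quad u\in{\mathbb R}^{k+1},\; y\in{\mathbb R}^r.
\end{equation}
Here $B:{\mathbb R}^{k+1}\to H$ is linear,
$$
A(\xi,\eta)=(\Omega\eta,-\Omega\xi),\quad \Omega={\rm diag}(\omega_1,\omega_2,\dots),\quad\omega_j>0,
$$
$$
D(A)=\Big\{z\in H:\sum_{j=1}^\infty\omega_j^2(\xi_j^2+\eta_j^2)<\infty\Big\},
$$
and
\begin{equation}\label{output}
(Cz)_s=\sum_{j=1}^\infty c_{sj}\xi_j,\quad \sum_{j=1}^\infty c_{sj}^2<\infty,\quad s=1,\dots,r.
\end{equation}
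Positivity of the $\omega_j$ and condition~\eqref{output} are in force throughout the paper.

Let $p_j$ and $q_j$ be the unit vectors of the coordinates $\xi_j$ and $\eta_j$. They lie in $D(A)$ and form an orthonormal basis of $H$. We put
$$
c_s=\sum_{j=1}^\infty c_{sj}p_j\in H,\quad\text{so that}\quad (Cz)_s=\langle c_s,z\rangle .
$$

The operator $A$ generates the group of isometries $e^{tA}$ that sends each pair $(\xi_j,\eta_j)$ to
$$
(\xi_j\cos\omega_jt+\eta_j\sin\omega_jt,\;-\xi_j\sin\omega_jt+\eta_j\cos\omega_jt).
$$
Indeed, this group is strongly continuous by dominated convergence. The $j$-th pair of its difference quotient at $t=0$ tends to the $j$-th pair of $Az$ and has length at most $\omega_j(\xi_j^2+\eta_j^2)^{1/2}$. So the quotient converges in $H$ exactly when $z\in D(A)$, and its limit is $Az$.

\section{OBSERVER AND ERROR DYNAMICS}\label{sec_observer}

The observer of~\cite{ZK2022} with gains $\gamma_1,\dots,\gamma_r>0$ is
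\begin{equation}\label{observer}
\dot{\bar z}=(A-FC)\bar z+Bu+Fy,\qquad Fy=\sum_{s=1}^r\gamma_sy_sc_s .
\end{equation}
The input cancels in the equation for the error $e=z-\bar z$:
\begin{equation}\label{error}
\dot e=\hat Ae,\qquad \hat Ae=Ae-\sum_{s=1}^r\gamma_s\langle c_s,e\rangle c_s .
\end{equation}

We use the bounded perturbation theorem~\cite[Section~III.1]{EN2000}: if $A$ generates a $C_0$-semigroup and $K$ is bounded, then $A+K$ with domain $D(A)$ generates a $C_0$-semigroup $T(t)$, and
\begin{equation}\label{duhamel}
T(t)v=e^{tA}v+\int_0^tT(t-\tau)Ke^{\tau A}v\,d\tau,\quad v\in H.
\end{equation}
(Formula~\eqref{duhamel} is needed only in Section~\ref{sec_repeated}.)
With $K=-FC$, the solutions of~\eqref{error} are $e(t)=T(t)e(0)$.

If $e(0)\in D(A)$, then $e(t)$ is differentiable and stays in $D(A)$. Since $\langle Av,v\rangle=0$ on $D(A)$, we have the energy identity
$$
\frac{d}{dt}\|e(t)\|^2=-2\sum_{s=1}^r\gamma_s\langle c_s,e(t)\rangle^2\le0 .
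$$
As $D(A)$ is dense in $H$, it follows that
\begin{equation}\label{contr}
\|T(t)\|\le1\quad\text{for all}\;t\ge0 .
\end{equation}

\section{LIMIT INNER PRODUCT OF THE TRAJECTORIES}\label{sec_limit}

By~\eqref{contr} and the semigroup property, $\|T(t)v\|^2$ is nonincreasing for each $v\in H$, so it converges. By polarization, the limit
$$
[v,w]=\lim_{t\to+\infty}\langle T(t)v,T(t)w\rangle
$$
exists for all $v,w\in H$.
This form is bilinear, symmetric, and nonnegative. It is continuous because $|[v,w]|\le\|v\|\,\|w\|$.
The equality $[v,v]=0$ means precisely that $T(t)v\to0$.

A shift of time does not change the limit, so $[T(h)v,T(h)w]=[v,w]$ for $h\ge0$. Differentiation at $h=0$ gives our basic identity
\begin{equation}\label{key}
[\hat Av,w]+[v,\hat Aw]=0,\qquad v,w\in D(A).
\end{equation}
We will apply it to the basis vectors, for which
\begin{equation}\label{basis}
\hat Aq_j=\omega_jp_j,\qquad \hat Ap_j=-\omega_jq_j-\sum_{s=1}^r\gamma_sc_{sj}c_s .
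\end{equation}

\begin{lemma}\label{le_trace}
For $s=1,\dots,r$ and all $w\in H$, we have $[c_s,w]=0$.
\end{lemma}

\begin{proof}
The substitution $v=w=q_j$ in~\eqref{key} gives $[p_j,q_j]=0$.
The substitution $v=w=p_j$ then gives
$$
\sum_{s=1}^r\gamma_s\,[c_s,c_{sj}p_j]=0 .
$$
Sum these equalities over $j$. Since $\sum_jc_{sj}p_j$ converges to $c_s$ in $H$ and the form is continuous, we obtain
$$
\sum_{s=1}^r\gamma_s\,[c_s,c_s]=0 .
$$
All terms are nonnegative and $\gamma_s>0$, so $T(t)c_s\to0$ for each $s$. As $T(t)w$ is bounded, $[c_s,w]=0$.
\end{proof}

\section{ASYMPTOTIC STABILITY}\label{sec_stability}

\begin{assumption}\label{as_distinct}
The positive numbers $\omega_j$ are pairwise distinct.
\end{assumption}

\begin{assumption}\label{as_visible}
None of the vectors $(c_{1j},\dots,c_{rj})$, $j\in\mathbb N$, is zero.
\end{assumption}

\begin{theorem}\label{th_main}
Under Assumptions~\ref{as_distinct} and~\ref{as_visible}, the zero solution of~\eqref{error} is asymptotically stable for any gains $\gamma_s>0$. Namely, for every $e(0)\in H$,
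$$
\|e(t)\|\le\|e(0)\|\;\;\text{for}\;t\ge0,\qquad\lim_{t\to+\infty}\|e(t)\|=0 .
$$
\end{theorem}

\begin{proof}
The inequality is~\eqref{contr}.
Substitute $v=p_i$, $w=q_j$ in~\eqref{key}. By~\eqref{basis} and Lemma~\ref{le_trace},
\begin{equation}\label{pq}
\omega_j[p_i,p_j]=\omega_i[q_i,q_j],\qquad i,j\in\mathbb N .
\end{equation}
Using~\eqref{pq} also with $i$ and $j$ interchanged, we get
$$
\omega_j^2[p_i,p_j]=\omega_i\omega_j[q_i,q_j]=\omega_i^2[p_i,p_j].
$$
Hence $[p_i,p_j]=0$ for $i\ne j$ by Assumption~\ref{as_distinct}. Lemma~\ref{le_trace} now yields
$$
0=[c_s,p_j]=\sum_{i=1}^\infty c_{si}[p_i,p_j]=c_{sj}[p_j,p_j]
$$
for all $s$ and $j$. So $[p_j,p_j]=0$ by Assumption~\ref{as_visible}, and $[q_j,q_j]=0$ by~\eqref{pq}.

Thus $T(t)v\to0$ for every finite linear combination $v$ of basis vectors. By~\eqref{contr},
$$
\lim_{t\to+\infty}\|T(t)e(0)\|\le\|e(0)-v\|,
$$
and the right-hand side can be made arbitrarily small.
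\end{proof}

Hypothesis (H1) implies Assumption~\ref{as_distinct}, and (H4) is Assumption~\ref{as_visible}.
Therefore Theorem~\ref{th_main} contains~\cite[Theorem~1]{ZK2022}, and (H2) and (H3) may be omitted from that statement.

Note that the proof does not conceal a compact resolvent or a countable spectrum.
For example, let the $\omega_j$ enumerate the rational numbers in $[1,2]$, and let $r=1$, $c_{1j}=2^{-j}$.
Then $\hat A$ is bounded, so its resolvent is not compact. The spectrum of its complexification contains the segment $i[1,2]$, because a perturbation of finite rank preserves the essential spectrum.
Theorem~\ref{th_main} still applies.

\section{ARBITRARY POSITIVE FREQUENCIES}\label{sec_repeated}

Lemma~\ref{le_trace} does not use Assumptions~\ref{as_distinct} and~\ref{as_visible}, and it also describes the error when they fail. Let
$$
N=\{v\in H:\;Ce^{tA}v=0\;\;\text{for all}\;t\ge0\}.
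$$
This closed subspace is the largest subspace of ${\rm Ker}\,C$ invariant under $\{e^{tA}\}_{t\ge0}$, so (H3) means that $N=\{0\}$.
Denote by $P$ the orthogonal projection onto $N$.

\begin{theorem}\label{th_general}
For any $\omega_j>0$, any output of the form~\eqref{output}, and any gains $\gamma_s>0$, every solution of~\eqref{error} satisfies
$$
\|e(t)-e^{tA}Pe(0)\|\to0\quad\text{as}\;t\to+\infty .
$$
In particular, the zero solution is asymptotically stable if and only if (H3) holds.
\end{theorem}

\begin{proof}
Write $[v,w]=\langle Qv,w\rangle$ with a bounded operator $Q$.
By Lemma~\ref{le_trace}, $CQ=0$, and~\eqref{key} reduces to
$$
[Av,w]+[v,Aw]=0,\qquad v,w\in D(A).
$$
Hence $[e^{tA}v,e^{tA}w]$ is constant in $t$ for $v,w\in D(A)$, and by density for all $v,w\in H$.
Since $e^{tA}$ is a surjective isometry, this says that $Qe^{tA}=e^{tA}Q$.
So $Ce^{tA}Q=CQe^{tA}=0$, that is, $Q$ maps $H$ into $N$.

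If $v\perp N$, then $[v,v]=\langle Qv,v\rangle=0$, so $T(t)v\to0$.
If $v\in N$, then $T(t)v=e^{tA}v$ by~\eqref{duhamel}.
Splitting $e(0)$ into these two components proves the first assertion. The second follows from~\eqref{contr} and $\|e^{tA}Pe(0)\|=\|Pe(0)\|$.
\end{proof}

\section{FLEXIBLE BEAM WITH AN ATTACHED MASS}\label{sec_beam}

In~\cite[Section~VI]{ZK2022}, a simply supported beam carrying a mass-spring system is put in the form~\eqref{linsys}.
Convergence of the observer under (H4) is stated as~\cite[Theorem~2]{ZK2022}.
Its proof verifies (H3) from the asymptotic distribution of the eigenfrequencies and a theorem on systems of exponentials.

Theorem~\ref{th_main} makes this verification unnecessary.
The only spectral information required is that the eigenfrequencies are positive and distinct, which is taken in~\cite{ZK2022} from~\cite{KZB2021} and~\cite{ZK2021}.
Given this fact, the observer~\eqref{observer} for the beam converges for all positive gains and every output satisfying~\eqref{output} and Assumption~\ref{as_visible}.
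As in~\cite{ZK2022}, the square summability in~\eqref{output} is a hypothesis on the sensors, and we do not verify it for particular measurements.

\section{CONCLUSIONS}

The convergence theorem of~\cite{ZK2022} has been derived from the energy inequality and three substitutions into identity~\eqref{key}.
The first two, summed over the modes, show that the solutions starting from the output vectors $c_s$ decay.
The third passes this decay to each mode, provided that the frequencies are distinct and each mode is measured.

The argument relies on the orthonormal modal basis and on the boundedness of the output operator, and it gives no decay rate.
Its extension to unbounded outputs is not addressed here.

\end{document}
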